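# One Row at a Time: A Short Proof of the Infinite Width Limit for Energy and Entropy Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the infinite width theorem of Hu and Huang [1, Theorem 5], on which their PAC-Bayesian bound for gradient flow rests. The theorem says that the auxiliary outputs governing weight norm and Hessian trace are asymptotically Gaussian, and that the associated kernels have deterministic limits which persist through training. The original proof invokes the limit theorem for tensor programs. We attach a small Gram matrix to every neuron and show, by induction over layers, that all neurons of a layer share one limit. Each step conditions on the lower layers and looks at one Gaussian row of weights. Three textbook Gaussian tail bounds suffice. The convergence obtained is uniform over all neurons and over a ball of parameters whose radius grows with the width.

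## 1 Introduction

PAC-Bayesian bounds control generalization through the KL divergence between a trained distribution and a prior. For a network trained by gradient flow, Hu and Huang [1] split this divergence into an energy term and an entropy term. Their main technical result, Theorem 5, gives the infinite width limit of the quantities that drive both terms.

The difficulty is dependence. A gradient contains each weight matrix explicitly, and contains it again through the activations above it. Sending the widths to infinity one after another avoids the problem [2, 3], but in the theorem all hidden widths grow together. The proof in [1] therefore appeals to tensor programs [4, 5], whose limit theorem is proved by repeatedly conditioning Gaussian matrices on their earlier uses. This leads to our first question: **Q1 –** *Can the limit at initialization be obtained from the independence of the layers alone?*

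Training brings further dependence, since the displacement of the weights is a function of the whole initialization. In [1] this is handled by Lipschitz estimates for six families of vectors. Our second question is: **Q2 –** *Can a single estimate show that all the kernels stay fixed?*

Both answers are yes. Our contributions are the following:

1) We prove convergence at initialization by an induction on the kernels of individual neurons. The induction step replaces a Gaussian quadratic form by its trace. No weight matrix is conditioned on its own outputs, and no form of gradient independence is needed.

2) We obtain stability of all the kernels from one telescoping identity for a product of matrices.

3) We recover the limiting formulas of [1] from one matrix recursion, under the same assumptions on the activations and with no nondegeneracy assumption on the data.

## 2 Background

We recall the objects of [1] and list the estimates we use. Appendix A discusses earlier work and the ideas taken from it.

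**Problem Setup** Fix inputs $s_1,\dots,s_m\in\mathbb R^{n_0}$ and a depth $d\ge2$. The widths are $n_1=\dots=n_{d-1}=n$ and $n_d=1$. With $c_k=n_{k-1}^{-1/2}$, the network at input $s_a$ is
$$x_0=s_a,\qquad y_k=c_kW_kx_{k-1},\qquad x_k=\sigma_k(y_k).$$
Each $\sigma_k$ has bounded derivatives of orders one to four. The parameter $\theta$ collects all the weights, and its initial value $\theta_0$ has independent $\mathcal N(0,1)$ entries. Gradients are row vectors. Put $Y(\theta)_a=y_d(\theta,s_a)$. For a $C^2$ loss $\mathcal L:\mathbb R^m\to\mathbb R$, training follows
$$\dot\theta=-\big(\nabla\mathcal L(Y(\theta))\,\nabla_\theta Y(\theta)\big)^T,\qquad\theta(0)=\theta_0.\tag{1}$$

**Energy and Entropy Terms** The auxiliary outputs, evaluated at $s_a$, are
$$Y^{(i)}_a=(\nabla_{y_i}y_d)\,y_i\quad(1\le i\le d),\qquad\Gamma^{(i)}_a=(\nabla_{x_i}y_d)\,\sigma_i''(y_i)\quad(1\le i<d).$$
Thus $Y^{(i)}_a$ is the derivative of $y_d$ with respect to $W_i$ in the direction $W_i$, and $Y^{(d)}=Y$. The kernels are
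$$\Theta^{(i)}(\theta)=\nabla_\theta Y^{(i)}(\nabla_\theta Y)^T,\qquad\Phi^{(i)}(\theta)=\nabla_\theta\Gamma^{(i)}(\nabla_\theta Y)^T,$$
and, for $1\le j\le k<d$ and $1\le\alpha\le n$,
$$\xi^{(j,k)}_\alpha(\theta,s_a)=c_j^2\|x_{j-1}\|^2\,\|\nabla_{y_j}(y_k)_\alpha\|^2=\|\nabla_{W_j}(y_k)_\alpha\|_F^2.$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry.

**Gaussian Estimates** Let $v$ be a fixed vector, $Q$ a fixed $n\times n$ matrix, and $w$ a standard Gaussian vector of matching dimension. Let $W$ be a standard Gaussian matrix with at most $n$ rows and at most $n$ columns. Each of the following fails with probability at most $2e^{-(\log n)^2/8}$:
$$|v^Tw|\le\|v\|\log n,\tag{G1}$$
$$|w^TQw-\operatorname{Tr}Q|\le\|Q\|\sqrt n\log n,\tag{G2}$$
$$\|W\|\le3\sqrt n.\tag{G3}$$
The first is the normal tail bound. For the second, scale to $\|Q\|=1$, then symmetrize and diagonalize $Q$. Chernoff's bound with $s=\log n/(4\sqrt n)$ gives the claim, because $\mathbb Ee^{s(w_1^2-1)}\le e^{2s^2}$ for $|s|\le1/4$. The third is the case $t=\sqrt n$ of $\Pr(\|W\|>2\sqrt n+t)\le2e^{-t^2/2}$ [6, Corollary 5.35].

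The failure probability decays faster than every power of $n$. We may therefore apply (G1) and (G2) to polynomially many forms at once, provided each $v$ or $Q$ is independent of its own $w$.

## 3 A Network with Vector-Valued Neurons

### 3.1 Network Definition

As observed in [1], the auxiliary outputs come from extra branches that share the weights of the network. We place these branches inside the neurons. For each input, a neuron carries channels $y^{(1)},\dots,y^{(d)}$ and $\gamma^{(1)},\dots,\gamma^{(d-1)}$, and we write $y=y^{(d)}$. This gives $p=m(2d-1)$ channels in all.

For $k<d$, the activation $\phi_k:\mathbb R^p\to\mathbb R^p$ acts on the channels of each input by
$$y^{(i)}\mapsto\begin{cases}\sigma_k(y)&k<i,\\ \sigma_k'(y)\,y^{(i)}&k\ge i,\end{cases}\qquad\gamma^{(i)}\mapsto\begin{cases}\sigma_k(y)&k<i,\\ \sigma_k''(y)&k=i,\\ \sigma_k'(y)\,\gamma^{(i)}&k>i.\end{cases}\tag{2}$$
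Let $X_0\in\mathbb R^{n_0\times p}$ have $s_a$ in every column belonging to input $a$, and set
$$Z_k=c_kW_kX_{k-1},\qquad X_k=\phi_k(Z_k)\quad\text{row by row}.\tag{3}$$
The row $Z_{k,\alpha}\in\mathbb R^p$ is the state of neuron $\alpha$. By the chain rule, the single row of $Z_d$ lists all the $Y^{(i)}_a$ and $\Gamma^{(i)}_a$.

The convergence proof uses only one property of (2), which follows from the four bounded derivatives:

**(R)** For some constant $C$ and all $r\ge1$, both $\phi_k$ and $\nabla\phi_k$ are bounded by $Cr$ and are $Cr$-Lipschitz on $[-r,r]^p$.

### 3.2 The Kernel of a Neuron

For $j\le k$, let $K^{(j)}_{k,\alpha}(\theta)$ be the $p\times p$ Gram matrix of the gradients of the entries of $Z_{k,\alpha}$ with respect to $W_j$. Indexing its entries by channels, we have
$$\begin{aligned}\Theta^{(i)}(\theta)_{ab}&=\sum_{j=1}^dK^{(j)}_{d,1}(\theta)[y^{(i)}(s_a),y(s_b)],\\ \Phi^{(i)}(\theta)_{ab}&=\sum_{j=1}^dK^{(j)}_{d,1}(\theta)[\gamma^{(i)}(s_a),y(s_b)],\\ \xi^{(j,k)}_\alpha(\theta,s_a)&=K^{(j)}_{k,\alpha}(\theta)[y(s_a),y(s_a)].\end{aligned}\tag{4}$$

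The limits come from two recursions, in which $g_k\sim\mathcal N(0,\Sigma_k)$:
$$\Sigma_1=X_0^TX_0/n_0,\qquad\Sigma_{k+1}=\mathbb E\big[\phi_k(g_k)\phi_k(g_k)^T\big],\tag{5}$$
$$\bar K^{(j)}_j=\Sigma_j,\qquad\bar K^{(j)}_{k+1}=\mathbb E\big[\nabla\phi_k(g_k)\,\bar K^{(j)}_k\,\nabla\phi_k(g_k)^T\big].\tag{6}$$
Define the constants $\Theta^{(i)}$, $\Phi^{(i)}$ and $\Xi^{(j,k)}_a$ by putting $\bar K^{(j)}_k$ in place of $K^{(j)}_{k,\alpha}(\theta)$ in the three lines of (4). Appendix C checks that these are the constants of [1].

## 4 Infinite Width Limit

Let $\mathcal E(\theta)$ be the largest absolute value among
$$\Theta^{(i)}(\theta)_{ab}-\Theta^{(i)}_{ab},\qquad\Phi^{(i)}(\theta)_{ab}-\Phi^{(i)}_{ab},\qquad\xi^{(j,k)}_\alpha(\theta,s_a)-\Xi^{(j,k)}_a,$$
taken over all indices, including $\alpha$. Let $B=\{\theta:\|\theta-\theta_0\|\le\log n\}$.

**Theorem 1.** *As $n\to\infty$, the following hold.*

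*(a) The vectors $Y^{(i)}(\theta_0)$ and $\Gamma^{(i)}(\theta_0)$ converge jointly in law to $\mathcal N(0,\Sigma_d)$.*

*(b) $\sup_{\theta\in B}\mathcal E(\theta)\to0$ in probability.*

*(c) Fix $T<\infty$. Let $\pi_T$ be the probability that the solution of*
$$\dot{\bar Y}=-\Theta^{(d)}\nabla\mathcal L(\bar Y)^T,\tag{7}$$
*started from the Gaussian limit of $Y(\theta_0)$, exists on $[0,T]$. Then*
$$\liminf_{n\to\infty}\Pr\big(\text{the flow (1) exists and stays in }B\text{ on }[0,T]\big)\ge\pi_T.$$
*In particular, if $\pi_T=1$, then $\sup_{t\le T}\mathcal E(\theta(t))\to0$ in probability.*

This is Theorem 5 of [1], with uniformity in $\alpha$ and over $B$ added. The condition $\pi_T=1$ says that the limiting dynamics exists for the training time considered, which [1] takes for granted. It holds for every $T$ if the loss is bounded below or its gradient grows at most linearly. Appendix B proves this and shows that blow-up has to be excluded in some way.

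The proof is in Appendix C. Its central observation is that the kernel of a neuron is a quadratic form in that neuron's incoming weights. The matrix of this form depends only on lower layers, and its trace involves only the kernels of single neurons one layer down. Once these are all close to one constant, their dependence on the activations no longer matters. Thus the assertion about $\xi$, extended to all channels, serves as the induction hypothesis for $\Theta^{(i)}$ and $\Phi^{(i)}$ as well.

## 5 Conclusion

The infinite width theorem behind the energy and entropy dynamics of [1] follows from the independence of one row of weights from the layers below it. Quadratic forms in that row identify the kernels, and linear forms in it show that they do not move. The argument applies to any network (3) satisfying (R). We have treated Theorem 5 itself, and have not revisited the trace formula and the bounds that [1] derives after it.

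## References

[1] Z. Hu and H. Huang. Optimization and Bayes: A trade-off for overparameterized neural networks. NeurIPS, 2023.

[2] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

[3] A. Jacot, F. Gabriel and C. Hongler. The asymptotic spectrum of the Hessian of DNN throughout training. ICLR, 2020.

[4] G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760.

[5] G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548.

[6] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[7] G. Yang and E. Littwin. Tensor programs IIb: Architectural universality of neural tangent kernel training dynamics. arXiv:2105.03703.

[8] E. Mosig García. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191.

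[9] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov and R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.

[10] D. Terjék and D. González-Sánchez. MLPs at the EOC: Concentration of the NTK. arXiv:2501.14724.

[11] D. Roberts, S. Yaida and B. Hanin. The principles of deep learning theory. arXiv:2106.10165.

[12] M. A. Mohamadi, W. Bae and D. Sutherland. A fast, well-founded approximation to the empirical neural tangent kernel. arXiv:2206.12543.

[13] B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. *Annals of Applied Probability*, 2023.

[14] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

[15] C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. NeurIPS, 2020.

## A Related Works

**Sequential Limits** Induction over layers for the tangent kernel is due to Jacot, Gabriel and Hongler [2], and (6) is a vector-valued form of their recursion. They also obtained the Gaussian law and the dynamics of the Hessian trace [3]. Both papers send the widths to infinity one at a time, so they do not give Theorem 1. The finite width recursion appears in [11], and [12] uses it to compare diagonal and off-diagonal entries of the kernel.

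**Simultaneous Limits** The only earlier proof of the full statement that we know is the one in [1]. The tensor program results [4, 5, 7] cover far more architectures than our argument, at the price of tracking conditional laws of the weight matrices. The recent quantitative version [8] also tracks these laws. It assumes Lipschitz nonlinearities and invertible limiting Gram matrices, and neither holds for (2) in general. For ReLU networks, [9] conditions on the forward pass.

Closest to our Step 3 is [10], which treats piecewise linear activations at initialization. It replaces the readout layer by a trace using the Hanson–Wright inequality, and then proves an approximate gradient independence for the hidden layers. We apply the trace replacement at every hidden neuron, which makes that second stage unnecessary.

**Gaussian Limit and Stability** Step 1 is the standard conditioning argument for random networks; see [13]. Proving stability on a ball and then confining the flow to it follows [14]. The fact that small entries of the backpropagated vector keep the kernel fixed is the insight of [15], and Step 4 is a first-order version of it. The estimate in [1, Eq. (46)] treats the entries of a Gaussian vector as bounded, although their maximum grows like $\sqrt{\log n}$. Our logarithmic factors account for this.

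## B Discussion on the Loss

If $\nabla\mathcal L$ grows at most linearly, Gronwall's inequality rules out blow-up in (7). If $\mathcal L$ is bounded below, we use that $\Theta^{(d)}$ is positive semidefinite:
$$\|\dot{\bar Y}\|^2\le\|\Theta^{(d)}\|\;\nabla\mathcal L\,\Theta^{(d)}\nabla\mathcal L^T=-\|\Theta^{(d)}\|\,\frac{d}{dt}\mathcal L(\bar Y).$$
Cauchy–Schwarz then gives $\|\bar Y(t)-\bar Y(0)\|^2\le t\,\|\Theta^{(d)}\|\,(\mathcal L(\bar Y(0))-\inf\mathcal L)$. In both cases $\pi_T=1$ for all $T$. This covers the losses in Corollary 6 and in the experiments of [1].

The standing assumption of [1], a polynomially bounded second derivative, does not by itself make the flow exist. Take $d=2$, $m=n_0=1$, $s_1=1$, $\sigma_1(y)=y$ and $\mathcal L(Y)=-Y^4/4$. Then
$$\frac d{dt}\|\theta\|^2=4Y^4\ge0,\qquad\frac d{dt}Y^{-2}=-\frac{2\|\theta\|^2}{n}.$$
The flow blows up no later than $n/(2\|\theta_0\|^2Y(\theta_0)^2)$, which converges in law to $1/(4g^2)$ with $g\sim\mathcal N(0,1)$. For every $T>0$, the probability that $\theta(T)$ is undefined therefore stays bounded away from zero. Part (c) is phrased so that it remains valid for such losses too.

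## C Analysis of the Wide Network

We first unroll (6) to compare the constants with those of [1]. Recursion (5) is their Eq. (21).

Fix $a,b$, and let $u_k(s_a)$ be the coordinate of $g_k$ in channel $u(s_a)$. Put
$$\begin{aligned}\rho_k&=\mathbb E[\sigma_k'(y_k(s_a))\,\sigma_k'(y_k(s_b))],\\ \nu_k&=\mathbb E[\sigma_k'''(y_k(s_a))\,\sigma_k'(y_k(s_b))],\\ \eta_k(u)&=\mathbb E[u_k(s_a)\,\sigma_k''(y_k(s_a))\,\sigma_k'(y_k(s_b))].\end{aligned}$$
By (2) and (6), the entry $\kappa_k(u)=\bar K^{(j)}_k[u(s_a),y(s_b)]$ satisfies
$$\kappa_{k+1}(u)=\begin{cases}\rho_k\kappa_k(y)&\text{if }u\mapsto\sigma_k(y),\\ \nu_k\kappa_k(y)&\text{if }u\mapsto\sigma_k''(y),\\ \rho_k\kappa_k(u)+\eta_k(u)\kappa_k(y)&\text{if }u\mapsto\sigma_k'(y)u.\end{cases}$$
It starts from $\Sigma_j(u):=\Sigma_j[u(s_a),y(s_b)]$, and $\Sigma_j(y^{(i)})=\Sigma_j(y)$ for $j\le i$. Let $\Pi_j=\prod_{l=j}^{d-1}\rho_l$, and let $\Pi_{j,k}$ be the same product without the factor $\rho_k$. Then
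$$\Theta^{(i)}_{ab}=\sum_{j=1}^d\Pi_j\Sigma_j(y^{(i)})+\sum_{j=1}^d\sum_{k=\max(i,j)}^{d-1}\Pi_{j,k}\,\eta_k(y^{(i)})\,\Sigma_j(y),$$
$$\Phi^{(i)}_{ab}=\sum_{j=i+1}^d\Pi_j\Sigma_j(\gamma^{(i)})+\sum_{j=1}^i\Pi_{j,i}\,\nu_i\,\Sigma_j(y)+\sum_{j=1}^d\sum_{k=\max(i+1,j)}^{d-1}\Pi_{j,k}\,\eta_k(\gamma^{(i)})\,\Sigma_j(y).$$
Taking $b=a$ gives $\Xi^{(j,k)}_a=\rho_j\cdots\rho_{k-1}\Sigma_j(y)$. These are Eqs. (22)–(26) of [1].

*Proof of Theorem 1.* Limits of random quantities are in probability unless stated otherwise. We write $V=\tilde O(a_n)$ if $\Pr(|V|\le a_n\log^Cn)\to1$ for some constant $C$. Unprimed matrices are evaluated at $\theta_0$, and primed matrices at $\theta'\in B$. Every $\tilde O$ bound involving a primed matrix is a bound on the supremum over $B$.

**Step 1: The forward pass.** Put $S_k=c_k^2X_{k-1}^TX_{k-1}$. Given $W_1,\dots,W_{k-1}$, the rows of $Z_k$ are independent with law $\mathcal N(0,S_k)$. We claim that, for every continuous $h$ of polynomial growth,
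$$S_k\to\Sigma_k\quad(k\le d),\qquad\frac1n\sum_{\beta=1}^nh(Z_{k,\beta})\to\mathbb Eh(g_k)\quad(k<d).\tag{8}$$

We have $S_1=\Sigma_1$. Suppose $S_k\to\Sigma_k$ with $k<d$. For $g\sim\mathcal N(0,I_p)$, the function $\mu_h(S)=\mathbb Eh(S^{1/2}g)$ is continuous on positive semidefinite matrices, by dominated convergence. The average in (8) has conditional mean $\mu_h(S_k)\to\mathbb Eh(g_k)$. Its conditional variance is at most $\mu_{h^2}(S_k)/n\to0$. The conditional Chebyshev inequality gives the second limit in (8). Applying it to the entries of $\phi_k\phi_k^T$ gives $S_{k+1}\to\Sigma_{k+1}$, which completes the induction.

The characteristic function of $Z_d$ is $\mathbb Ee^{-t^TS_dt/2}$, and it tends to $e^{-t^T\Sigma_dt/2}$. This proves (a).

**Step 2: The factors of the Jacobian.** Regard matrices as Euclidean vectors under the Frobenius norm. Differentiating (3) produces three kinds of linear maps:
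$$E_k:U\mapsto c_kUX_{k-1},\qquad A_k:V\mapsto c_kW_kV\quad(k\ge2),\qquad D_k=\operatorname{diag}(D_{k,1},\dots,D_{k,n})\quad(k<d),$$
where $D_{k,\beta}=\nabla\phi_k(Z_{k,\beta})$. We claim that
$$\begin{gathered}\|A_k'\|,\ \|D_k'\|,\ \|E_k'\|,\ \|D_k'-D_k\|_F=\tilde O(1),\\ \|A_k'-A_k\|,\ \|E_k'-E_k\|=\tilde O(n^{-1/2}).\end{gathered}\tag{9}$$

The bounds involving $A_k$ follow from (G3) and $\|W_k'-W_k\|_F\le\log n$. By (8), $\|E_k\|=\|S_k\|^{1/2}=\tilde O(1)$. By (G1), also $\|Z_k\|_\infty=\tilde O(1)$. Now
$$Z_k'-Z_k=E_k(W_k'-W_k)+A_k'(X_{k-1}'-X_{k-1}),$$
where the second term is absent for $k=1$.

Let $k<d$ and suppose $\|X_{k-1}'-X_{k-1}\|_F=\tilde O(1)$, which is trivial for $k=1$. The identity gives $\|Z_k'-Z_k\|_F=\tilde O(1)$, and hence $\|Z_k'\|_\infty=\tilde O(1)$. Applying (R) row by row shows that $\|X_k'-X_k\|_F$, $\|D_k'-D_k\|_F$ and $\|D_k'\|$ are $\tilde O(1)$. By induction this holds for all $k<d$.

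Finally, $\|E_k'-E_k\|\le c_k\|X_{k-1}'-X_{k-1}\|_F$. This is zero for $k=1$ and $\tilde O(n^{-1/2})$ otherwise, so (9) holds.

For the next two steps, fix $j$ and drop the superscript $(j)$. The Jacobian of $Z_k$ with respect to $W_j$ is
$$J_k=A_kD_{k-1}\cdots A_{j+1}D_jE_j,\tag{10}$$
so $\|J_k'\|=\tilde O(1)$. Let $J_{k,\alpha}$ consist of the $p$ rows belonging to neuron $\alpha$. Then $K_{k,\alpha}=J_{k,\alpha}J_{k,\alpha}^T$.

**Step 3: The kernels at initialization.** We show by induction on $k\ge j$ that
$$\varepsilon_k:=\max_\alpha\|K_{k,\alpha}-\bar K_k\|\to0.\tag{11}$$
For $k=j$, every $K_{j,\alpha}$ equals $S_j$, so (8) applies.

For the induction step, let $w$ be row $\alpha$ of $W_{k+1}$. Then $J_{k+1,\alpha}=n^{-1/2}\sum_\beta w_\beta D_{k,\beta}J_{k,\beta}$, and therefore
$$K_{k+1,\alpha}=\frac1n\sum_{\beta,\lambda}w_\beta w_\lambda Q_{\beta\lambda},$$
where the $Q_{\beta\lambda}$ are the $p\times p$ blocks of $Q=D_kJ_kJ_k^TD_k^T$. The matrix $Q$ depends only on $W_1,\dots,W_k$, and $\|Q\|=\tilde O(1)$.

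Each entry of $K_{k+1,\alpha}$ is thus a quadratic form in $w$ whose matrix is an $n\times n$ submatrix of $Q/n$. Applying (G2) to all entries and all $\alpha$ gives
$$\max_\alpha\Big\|K_{k+1,\alpha}-\frac1n\sum_\beta D_{k,\beta}K_{k,\beta}D_{k,\beta}^T\Big\|=\tilde O(n^{-1/2}).$$
Replacing every $K_{k,\beta}$ by $\bar K_k$ changes the average by at most $\varepsilon_k\cdot\frac1n\sum_\beta\|D_{k,\beta}\|^2$. This tends to zero by the induction hypothesis and (8). After the replacement, the average converges to $\bar K_{k+1}$, by (8) applied to the entries of $\nabla\phi_k\,\bar K_k\nabla\phi_k^T$. This proves (11).

**Step 4: The kernels on the ball.** Write the product (10) as $F_1\cdots F_r$. For a coordinate vector $e$,
$$e^T(J_k'-J_k)=\sum_{q=1}^re^TF_1\cdots F_{q-1}\,(F_q'-F_q)\,F_{q+1}'\cdots F_r'.\tag{12}$$
If $F_q$ is some $A_l$ or is $E_j$, the term has norm $\tilde O(n^{-1/2})$ by (9).

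Otherwise $F_q=D_l$, and the vector to its left is $v^T=e^TA_kP$. Here $P=F_2\cdots F_{q-1}$, possibly the identity, has norm $\tilde O(1)$ and depends only on the initial $W_1,\dots,W_{k-1}$. Each entry of $v$ is $n^{-1/2}$ times the inner product of a row of $W_k$ with part of a column of $P$. So (G1) gives $\|v\|_\infty=\tilde O(n^{-1/2})$, simultaneously for all $e$. Since $D_l'-D_l$ is block diagonal with blocks of size $p$,
$$\|v^T(D_l'-D_l)\|\le\sqrt p\,\|v\|_\infty\,\|D_l'-D_l\|_F=\tilde O(n^{-1/2}).$$
The factors to the right have norm $\tilde O(1)$.

Every term of (12) is therefore $\tilde O(n^{-1/2})$, uniformly in $e$. It follows that
$$\max_\alpha\|K_{k,\alpha}'-K_{k,\alpha}\|\le(\|J_k\|+\|J_k'\|)\max_\alpha\|J_{k,\alpha}'-J_{k,\alpha}\|=\tilde O(n^{-1/2}).$$
Together with (11) and (4), this proves (b).

**Step 5: The flow stays in the ball.** Write $\Theta=\Theta^{(d)}$ and $\delta=\sup_{\theta\in B}\|\Theta^{(d)}(\theta)-\Theta\|$. By (b), $\delta\to0$. Let $O_M$ be the set of initial values from which the solution of (7) exists on $[0,T]$ and has norm less than $M$ throughout. This set is open, by continuous dependence on initial values.

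Suppose $Y(\theta_0)\in O_M$ and $\delta\le1$, and start $\bar Y$ at $Y(\theta_0)$. Run (1) until the first time $\tau$ at which $t=T$, or $\theta$ reaches the boundary of $B$, or $\|Y\|=M+1$. The flow exists until then, because its vector field is $C^1$ and $B$ is compact.

Let $C_M$ bound $\|\nabla\mathcal L\|$ and $\|\nabla^2\mathcal L\|$ on $\{\|Y\|\le M+1\}$. On $[0,\tau]$ we have $\dot Y=-\Theta^{(d)}(\theta)\nabla\mathcal L^T$, and
$$\|\dot\theta\|^2=\nabla\mathcal L\,\Theta^{(d)}(\theta)\nabla\mathcal L^T\le C_M^2(\|\Theta\|+1),\qquad\|\dot Y-\dot{\bar Y}\|\le C_M\delta+C_M\|\Theta\|\,\|Y-\bar Y\|.$$
Integration and Gronwall's inequality give $\|\theta(\tau)-\theta_0\|\le C$ and $\|Y(\theta(\tau))-\bar Y(\tau)\|\le C\delta$, with a constant $C$ that does not depend on $n$. Once $C<\log n$ and $C\delta<1$, the only possibility is $\tau=T$.

By (a) and the portmanteau theorem, the limit inferior in (c) is at least the probability of $O_M$ under the Gaussian limit of $Y(\theta_0)$. This probability increases to $\pi_T$ as $M\to\infty$. The last assertion of (c) now follows from (b). $\square$
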